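\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bnu}{{\bm{\nu}}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\disc}{\mathsf{disc}}
\newcommand{\nm}[1]{\|#1\|}
\newcommand{\tnm}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\supp}{supp}
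\DeclareMathOperator{\tr}{tr}

\title{Optimal learning of holomorphic operators between Banach spaces\\ without compressed sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Holomorphic operators, such as the solution maps of many parametric PDEs, can be learned from few samples. Adcock, Dexter and Moraga proved that least-squares training over a suitable class of tanh networks learns them at algebraic rates, which are near-optimal for Hilbert-valued operators, although the class is chosen with no knowledge of their regularity. Their proof rests on a restricted isometry estimate from compressed sensing. We give a short, self-contained proof that needs no such estimate. The main observation is that, once the unknown anisotropy is rounded on dyadic blocks, polynomially many polynomial spaces suffice to approximate all the operators in question. A union bound then does the rest. The argument recovers the whole theorem, including Banach-valued operators, inexact encoders and decoders, arbitrary noise, approximate minimizers and uniform error bounds. It also lowers the logarithmic factor from $\log^4(m)$ to $\log(m)$, where $m$ is the number of samples, and uses only one hidden layer, of width at most $m/\log(m)$.
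\end{abstract}

\section{Introduction}

Many tasks in scientific computing call for a cheap surrogate of an operator $F:\cX\to\cY$ between Banach spaces, for instance the map that sends the coefficient of a PDE to its solution. The available information is a set of samples
\begin{equation}\label{data}
(X_i,Y_i),\qquad Y_i=F(X_i)+E_i,\qquad i=1,\ldots,m,
\end{equation}
in which the $X_i$ are drawn independently from a probability measure $\mu$ on $\cX$ and the $E_i\in\cY$ are errors. A widely used surrogate is
\begin{equation}\label{surrogate}
\widehat F=\cD_{\cY}\circ\widehat N\circ\cE_{\cX},
\end{equation}
with an encoder $\cE_{\cX}:\cX\to\bbR^{d_{\cX}}$, a decoder $\cD_{\cY}:\bbR^{d_{\cY}}\to\cY$ and a neural network $\widehat N$ fitted to the samples. Since each sample costs a PDE solve, one wants to know how quickly $F-\widehat F$ decays with $m$.

For holomorphic $F$, an answer is given by the main theorem of Adcock, Dexter and Moraga \cite[Thm.~3.1]{ADM}. Its difficulty is that the network class must be fixed without knowing how smooth $F$ is in each of its infinitely many variables. This paper shows that the difficulty can be resolved by counting.

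\subsection{Contributions}

\begin{enumerate}
\item (Theorem \ref{t:main}) We reprove \cite[Thm.~3.1]{ADM} in full. Apart from textbook analysis and probability, the only result we quote is the Golden--Thompson inequality.
\item (Lemma \ref{l:library}) We exhibit a \emph{library} of at most $1+k^5$ multi-index sets of weighted size at most $k$ that attains the usual $k$-term rates for every admissible anisotropy. This is the new ingredient, and it makes compressed sensing unnecessary.
\item (Lemma \ref{l:stable}) We prove stability directly for the networks. A single perturbation bound covers both the encoder and the emulation of polynomials, so no auxiliary polynomial training problem appears.
\item (Remark \ref{r:recover}) The simpler proof gives a stronger statement. The factor $L=\log^4(m)+\log(1/\epsilon)$ may be replaced by $\log(m/\epsilon)$, the width drops from order $(m/L)^{1+\delta}$ to $m/L$, and one hidden layer replaces logarithmic depth.
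\end{enumerate}

\subsection{Relation to previous work}

The proof in \cite[App.~D]{ADM} trains over \emph{all} subsets of a hyperbolic cross whose weighted size is at most $k$. Stability over so many subspaces is deduced from \cite[Thm.~2.13]{BDJR}, a restricted isometry estimate proved by chaining. That proof also imports weighted summability of Legendre coefficients from \cite{ADM2}, and approximation rates in anchored sets and deep multiplication networks from \cite{ABDM}. We use none of these results. We know of no other proof of the theorem. The recent survey \cite{BFN} presents it as the compressed sensing approach to operator learning, and the out-of-distribution bounds of \cite{ABW} carry the same factor $\log^4(m)$.

The work closest to our method is that of Cohen, Migliorati and Nobile \cite{CMN}. They combine the matrix Chernoff analysis of least squares from \cite{CDL} with a union bound over all downward closed, or all anchored, sets of size $k$. Their count of these sets costs a factor of order at least $k\log(k)$ in the number of samples, which rules out the optimal rate. We follow their scheme, but with a family so small that the cost is logarithmic. When the anisotropy is known, a single set suffices \cite{AB}. Approximation from a finite collection of subspaces was studied by Temlyakov \cite{T98}, who has also used such collections to recover periodic functions of finitely many variables with unknown anisotropy \cite{T23}.

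Our other tools are known, and we include their short proofs. The choice of polyellipses and the multinomial bound on the coefficients come from \cite{CDS,CCS}. Weighted cardinality and the associated Stechkin argument come from \cite{RW}. Producing polynomials by finite differences in the weights of a neuron is the method of Mhaskar \cite{M}; see \cite{DLM} for related shallow tanh constructions. The proof of the matrix Chernoff bound is that of Ahlswede and Winter \cite{AW}. From \cite{ADM} we keep three ideas: the use of weights that dominate Lipschitz constants, the reduction to scalars through linear functionals, and the use of two different tail bounds for the empirical norm of the residual.

\section{Notation, assumptions and setup}

\subsection{Notation}

The spaces $\cX$ and $\cY$ are real Banach spaces, and $B(\cY^*)$ is the closed unit ball of the dual of $\cY$. For a strongly measurable $G:\cX\to\cY$, we write $\nm{G}_{L^q_\mu}$ for the Bochner norm, that is, the $L^q_\mu$-norm of $X\mapsto\nm{G(X)}_{\cY}$. The Pettis norm is
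\[
\tnm{G}_{L^2_\mu}=\sup_{y^*\in B(\cY^*)}\nm{y^*\circ G}_{L^2_\mu}\le\nm{G}_{L^2_\mu}.
\]
A sequence $\bm b\ge\bm 0$ lies in $\ell^p_{\mathsf M}(\bbN)$ if the numbers $\tilde b_j=\sup_{i\ge j}b_i$ form an $\ell^p$ sequence. The width of a feedforward network is the size of its largest hidden layer. Following \cite{ADM}, its depth is the number of hidden layers minus one.

\subsection{Assumptions and setup}

Let $\varrho$ be the uniform probability measure on $D=[-1,1]^{\bbN}$. For $\rho\ge1$, put $\cE(\rho)=\{(z+z^{-1})/2:z\in\mathbb{C},\ 1\le|z|\le\rho\}$. Given a summable $\bm b\ge\bm 0$, call $\bm\rho\ge\bm 1$ \emph{admissible} if
\[
\sum_{j\ge1}\big((\rho_j+\rho_j^{-1})/2-1\big)b_j\le1 .
\]

\begin{definition}[Holomorphic functions]
The class $\cH(\bm b)$ consists of the strongly measurable $f:D\to\cY$ that extend holomorphically, with norm at most one, to the union of the sets $\prod_j\cE(\rho_j)$ over all admissible $\bm\rho$. The extension takes values in the complexification of $\cY$.
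\end{definition}

We will use holomorphy in only finitely many variables at a time. Now fix encoder--decoder pairs
\[
\widetilde\cE_{\cX}:\cX\to\bbR^{d_{\cX}},\quad \widetilde\cD_{\cX}:\bbR^{d_{\cX}}\to\cX,\qquad
\cE_{\cY}:\cY\to\bbR^{d_{\cY}},\quad \cD_{\cY}:\bbR^{d_{\cY}}\to\cY,
\]
and a constant $\gamma\ge1$.

\begin{assumption}\label{a:main}\leavevmode
\begin{itemize}
\item[(A.I)] There is a measurable $\iota:\cX\to\bbR^{\bbN}$ whose law $\iota\sharp\mu$ has a density with respect to $\varrho$ taking values in $[1/\gamma,\gamma]$. For $\mu$-almost every $X$, it obeys the Lipschitz bound
\[
\nm{\iota(X)-\iota(\widetilde\cD_{\cX}\circ\widetilde\cE_{\cX}(X))}_\infty\le
\Delta(X):=L_\iota\nm{X-\widetilde\cD_{\cX}\circ\widetilde\cE_{\cX}(X)}_{\cX}.
\]
\item[(A.II)] $F=f\circ\iota$ with $f\in\cH(\bm b)$, $\bm b\in\ell^p_{\mathsf M}(\bbN)$ and $0<p<1$.
\item[(A.III)] The encoder $\cE_{\cX}$, defined as the first $d_{\cX}$ components of $\iota\circ\widetilde\cD_{\cX}\circ\widetilde\cE_{\cX}$, is measurable and lies in $[-1,1]^{d_{\cX}}$ $\mu$-almost everywhere.
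\item[(A.IV)] Both $\cE_{\cY}$ and $\cD_{\cY}$ are bounded linear maps.
\end{itemize}
\end{assumption}

Given a class $\cN$ of networks $\bbR^{d_{\cX}}\to\bbR^{d_{\cY}}$, the training problem is
\begin{equation}\label{training}
\min_{N\in\cN}\ \frac1m\sum_{i=1}^m\nm{Y_i-\cD_{\cY}\circ N\circ\cE_{\cX}(X_i)}_{\cY}^2 .
\end{equation}
A \emph{$\tau$-minimizer} is a member of $\cN$ whose loss exceeds the infimum by at most $\tau^2$.

\subsection{Discussion of assumptions}

These are the hypotheses of \cite[Assumption 2.2]{ADM}, with two conventions made explicit and one condition weakened.

First, the density bound in (A.I) is what \cite{ADM} calls quasi-uniformity. Its constant is treated there as universal, and it enters both the error bounds and the size of the network class \cite[Lems.~D.4 and D.8, \S D.8]{ADM}. We likewise regard $\gamma$ as fixed throughout, and $\lesssim$ hides a factor that depends on nothing else.

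Second, \cite{ADM} states the Lipschitz property of $\iota$ on $\supp(\mu)$ and applies it to the pairs $X$, $\widetilde\cD_{\cX}\circ\widetilde\cE_{\cX}(X)$ \cite[\S D.8, Step 2]{ADM}. It must be read as covering these pairs, since otherwise $\cE_{\cX}$ would be built from uncontrolled values of $\iota$. We assume it for these pairs only.

Finally, \cite{ADM} requires the law of $\cE_{\cX}$ to be absolutely continuous with respect to the uniform measure. This implies (A.III), which is all we need.

\section{Main result}

For $q\in\{2,\infty\}$, and with $\mathcal I$ denoting identity maps, set
\[
e_{\cX,q}=\nm{\mathcal I_{\cX}-\widetilde\cD_{\cX}\circ\widetilde\cE_{\cX}}_{L^q_\mu},\qquad
e_{\cY,q}=\nm{\mathcal I_{\cY}-\cD_{\cY}\circ\cE_{\cY}}_{L^q_{F\sharp\mu}},\qquad
a_{\cY}=\nm{\cD_{\cY}\circ\cE_{\cY}}_{\cY\to\cY}.
\]
We also write $\nm{\bm E}_{2;\cY}^2=\sum_{i=1}^m\nm{E_i}_{\cY}^2$.

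\begin{theorem}[Good architectures with one hidden layer]\label{t:main}
Let $m\ge3$, $0<\epsilon<1$ and $\log(m/\epsilon)\le L\le m$, and put $n=m/L$. For input dimension $d_{\cX}\ge\lceil n\rceil$ and any output dimension $d_{\cY}$, there is a class $\cN$ of tanh networks, determined by $n$, with one hidden layer and width at most $n$, that has the following property.

Let Assumption \ref{a:main} hold, together with
\begin{equation}\label{enc}
L_\iota\, e_{\cX,2}\le n^{-1/2}.
\end{equation}
Then, with probability at least $1-\epsilon$ over $X_1,\ldots,X_m$, for all errors $E_i$ in \eqref{data}, all $\tau\ge0$ and all $\tau$-minimizers $\widehat N$ of \eqref{training}, the surrogate \eqref{surrogate} satisfies
\begin{align}
\tnm{F-\widehat F}_{L^2_\mu}&\lesssim E_{\mathsf{app},2}+E_{\cX,2}+E_{\cY,2}+\tau+\nm{\bm E}_{2;\cY}/\sqrt m,\label{bound2}\\
\nm{F-\widehat F}_{L^\infty_\mu}&\lesssim E_{\mathsf{app},\infty}+E_{\cX,\infty}+E_{\cY,\infty}+\sqrt n\,\tau+\nm{\bm E}_{2;\cY}/\sqrt L.\label{boundinf}
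\end{align}
When $\cY$ is a Hilbert space, \eqref{bound2} holds for the Bochner norm $\nm{F-\widehat F}_{L^2_\mu}$ as well. The approximation errors are
\[
E_{\mathsf{app},q}=a_{\cY}\,C(\bm b,p)\,n^{\theta+1-1/q-1/p},\qquad
\theta=\begin{cases}0&\text{if $\cY$ is a Hilbert space,}\\ 1/2&\text{otherwise,}\end{cases}
\]
where $C(\bm b,p)$ depends only on $\bm b$, $p$ and the fixed constant $\gamma$. The encoding--decoding errors are
\begin{align*}
E_{\cX,2}&=a_{\cY}L_\iota\sqrt{n/\epsilon}\;e_{\cX,2},&
E_{\cX,\infty}&=a_{\cY}L_\iota\sqrt n\,(\sqrt n\,e_{\cX,2}+e_{\cX,\infty}),\\
E_{\cY,2}&=e_{\cY,2}/\sqrt\epsilon,&
E_{\cY,\infty}&=\sqrt n\,e_{\cY,2}+e_{\cY,\infty}.
\end{align*}
\end{theorem}

The proof is outlined in \S\ref{s:overview} and given in \S\ref{s:proof}.

\begin{remark}[Recovering the original theorem]\label{r:recover}
Take $L=\log^4(m)+\log(1/\epsilon)$, which is at least $\log(m/\epsilon)$ because $m\ge3$. The restriction $L\le m$ is implicit in \cite[Thm.~3.1]{ADM}, whose depth bound is otherwise negative. Our class has width at most $m/L\le(m/L)^{1+\delta}$ for every $\delta>0$, and depth $0\le\log(m/L)$. Condition \eqref{enc} is the encoder condition of that theorem with $c=1$. The error terms are the same, except that our constant does not depend on $\delta$ and the additive term $2^{-m}$ is absent. Hence Theorem \ref{t:main} contains \cite[Thm.~3.1]{ADM}. The choice $L=\log(m/\epsilon)$ gives the better rate $(m/\log(m/\epsilon))^{\theta+1-1/q-1/p}$ whenever this exponent is negative.
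\end{remark}

\section{Conclusions and limitations}

Not knowing the anisotropy of a holomorphic operator costs only a choice among polynomially many subspaces, and ordinary least-squares theory can pay for this choice with one logarithm. As a by-product, the training problem \eqref{training} for our class splits into at most $m^5$ convex problems.

Several limitations of \cite[Thm.~3.1]{ADM} remain. The hidden weights come from a prescribed finite set, and the exponent is worse by $1/2$ outside Hilbert spaces. Our finite differences also lead to large output weights, so the construction is not intended for finite precision. Lastly, we have not revisited the companion results of \cite{ADM} on fully-connected networks and on lower bounds.

\appendix

\section{Overview of the proof}\label{s:overview}

\subsection{Additional notation}

Let $\cF$ be the set of finitely supported $\bnu\in\bbN_0^{\bbN}$. We write $|\bnu|=\sum_j\nu_j$, $\bnu!=\prod_j\nu_j!$ and $\bm a^{\bnu}=\prod_ja_j^{\nu_j}$, and we compare multi-indices componentwise. Define weights, and the weighted size of $S\subseteq\cF$, by
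\[
w_\bnu=\prod_j(1+\nu_j)^3,\qquad |S|_{\bm w}=\sum_{\bnu\in S}w_\bnu^2\ \ge|S|.
\]

Let $\psi_i$ be the Legendre polynomial of degree $i$, normalized with respect to the uniform probability measure on $[-1,1]$. The products $\Psi_\bnu(\bm x)=\prod_j\psi_{\nu_j}(x_j)$ form an orthonormal basis of $L^2_\varrho(D)$. On $[-1,1]$ we have the classical bounds $|\psi_i|\le\sqrt{2i+1}\le1+i$ and $|\psi_i'|\le i^2(1+i)$. Since $\sum_j\nu_j^2\le\prod_j(1+\nu_j)^2$, they give
\begin{equation}\label{legendre}
|\Psi_\bnu(\bm x)|\le w_\bnu,\qquad
|\Psi_\bnu(\bm x)-\Psi_\bnu(\bm x')|\le w_\bnu\nm{\bm x-\bm x'}_\infty,\qquad \bm x,\bm x'\in D.
\end{equation}
For $f\in\cH(\bm b)$ we put $c_\bnu=\int_Df\Psi_\bnu\,\mathrm d\varrho\in\cY$ and $f_S=\sum_{\bnu\in S}c_\bnu\Psi_\bnu$. For a scalar- or $\cY$-valued function $G$ on $\cX$ we put $\nm{G}_{\disc}^2=\frac1m\sum_{i=1}^m\nm{G(X_i)}^2$.

\subsection{The main steps}

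\begin{enumerate}
\item[(a)] The coefficients $c_\bnu$ have an explicit majorant that depends on $\bm b$. Rounding $\bm b$ upwards on dyadic blocks preserves its summability and leaves only polynomially many possibilities for its first $k$ terms. The superlevel sets of the rounded majorants form the library (\S\ref{ss:library}--\ref{ss:approx}).
\item[(b)] The polynomials indexed by any one of these sets are emulated by at most $k$ neurons (\S\ref{ss:net}).
\item[(c)] Sampling is unstable on the span of two such sets with probability at most $2k\,\e^{-cm/k}$. For $k$ a small multiple of $m/L$, we can sum this over all pairs (\S\ref{ss:stable}).
\item[(d)] The triangle inequality compares any approximate minimizer with the network supplied by (a) and (b) (\S\ref{ss:final}).
\end{enumerate}

\section{Proof of Theorem \ref{t:main}}\label{s:proof}

\subsection{Construction of the library}\label{ss:library}

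Call a sequence $\bm a=(a_j)_{j\ge1}$ \emph{dyadic} if there are integers $0=r_0\le r_1\le\cdots$ with $r_l\le2l$ such that
\[
a_j=2^{-r_l}\qquad\text{for }2^l\le j<2^{l+1}.
\]
Given $J\in\bbN$, split each $\bnu\in\cF$ as $\bnu'+\bnu''$, where $\bnu'$ retains the entries with $j\le J$ and $\bnu''$ those with $j>J$. Set
\[
\pi_\bnu(\bm a,J)=\e^{-|\bnu'|/J}\,\frac{|\bnu''|!}{\bnu''!}\,\bm a^{\bnu''}.
\]
For real $k>0$, the library $\cS_k$ consists of the empty set and all sets
\begin{equation}\label{library}
S=\{\bnu\in\cF:\ \supp(\bnu)\subseteq[1,k],\ \pi_\bnu(\bm a,J)>A/k\},\qquad \bm a\text{ dyadic},\quad A,J\in\bbN\cap[1,k],
\end{equation}
that satisfy $|S|_{\bm w}\le k$.

If $k<1$, then $\cS_k=\{\emptyset\}$. Otherwise let $\ell=\lfloor\log_2k\rfloor$. The set \eqref{library} depends on $\bm a$ only through $0\le r_1\le\cdots\le r_\ell\le2\ell$, and there are $\binom{3\ell}{\ell}\le8^\ell\le k^3$ such tuples. Hence
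\begin{equation}\label{count}
|\cS_k|\le1+k^5.
\end{equation}

\subsection{Bounding the polynomial approximation error}\label{ss:approx}

\begin{lemma}[Cauchy estimate]\label{l:cauchy}
Let $f\in\cH(\bm b)$, $\bnu\in\cF$, $\kappa>1$ and $K=2\kappa/(\kappa-1)$. If $\bm\rho$ is admissible and $\rho_j\ge\kappa$ on $I=\supp(\bnu)$, then $\nm{c_\bnu}_{\cY}\le\prod_{j\in I}K\rho_j^{-\nu_j}$.
\end{lemma}

\begin{proof}
Freeze $x_j\in[-1,1]$ for $j\notin I$, and substitute $x_j=(z_j+z_j^{-1})/2$ for $j\in I$. This turns $f$ into a holomorphic function of norm at most one on the product of the annuli $\rho_j^{-1}<|z_j|<\rho_j$, invariant under each map $z_j\mapsto z_j^{-1}$. Its Laurent series is therefore a Chebyshev series $\sum_{\bm\lambda\in\bbN_0^I}g_{\bm\lambda}\prod_{j\in I}T_{\lambda_j}(x_j)$, and Cauchy's inequalities give $\nm{g_{\bm\lambda}}\le\prod_{j\in I}2\rho_j^{-\lambda_j}$. The mean of $T_l\psi_i$ over $[-1,1]$ vanishes for $l<i$, and is always at most one in modulus. Multiplying by $\Psi_\bnu$ and integrating, first in the variables in $I$ and then in the frozen ones, gives
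\[
\nm{c_\bnu}_{\cY}\le\prod_{j\in I}\ \sum_{l\ge\nu_j}2\rho_j^{-l}\le\prod_{j\in I}K\rho_j^{-\nu_j}.\qedhere
\]
\end{proof}

\begin{lemma}[The library contains a good set]\label{l:library}
Let $0<p<1$ and $\bm b\in\ell^p_{\mathsf M}(\bbN)$. There is a constant $C_0=C_0(\bm b,p)$, and for each $k>0$ a set $S\in\cS_k$, such that every $f\in\cH(\bm b)$ satisfies
\[
\nm{f-f_S}_{L^\infty_\varrho}\le C_0k^{1-1/p}
\qquad\text{and, if $\cY$ is a Hilbert space,}\qquad
\nm{f-f_S}_{L^2_\varrho}\le C_0k^{1/2-1/p}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: Rounding $\bm b$.} Let $\kappa=1+1/(1+\nm{\bm b}_1)$, let $K$ be as in Lemma \ref{l:cauchy}, and put $t_l=(\e K\tilde b_{2^l})^p$ for $l\ge0$. The $t_l$ are nonincreasing, and $\sum_l2^lt_l<\infty$ by Cauchy's condensation test. Let $r_l$ be the largest integer in $[0,2l]$ with $2^{-r_l}\ge\min\{1,t_l\}$. These integers are nondecreasing, so they define a dyadic sequence $\bm a$. Maximality gives $2^{-r_l}\le4^{-l}+2t_l$, and so $\nm{\bm a}_1<\infty$. Fix $J$ so large that
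\[
s:=\sum_{j>J}a_j\le2^{-7}\qquad\text{and}\qquad\kappa^{-p}\le\e^{-1/J},
\]
and write $\pi_\bnu=\pi_\bnu(\bm a,J)$. For $j>J$ we have $a_j<1$, and therefore $\beta_j:=a_j^{1/p}/(\e K)\ge b_j$.

\emph{Step 2: A majorant for the coefficients.} Fix $\bnu$ and let $d=|\bnu''|$. Take $\rho_j=\kappa$ on $\supp(\bnu')$, $\rho_j=\kappa+\nu_j/(d\beta_j)$ on $\supp(\bnu'')$, and $\rho_j=1$ elsewhere. This choice is admissible, since
\[
\sum_j\Big(\frac{\rho_j+\rho_j^{-1}}2-1\Big)b_j\le\frac12\sum_j(\rho_j-1)b_j\le\frac{(\kappa-1)\nm{\bm b}_1+1}2\le1.
\]
Lemma \ref{l:cauchy} and the inequalities $(d/\e)^d\le d!$ and $\nu_j!\le\nu_j^{\nu_j}$ now yield
\begin{equation}\label{majorant}
\nm{c_\bnu}_{\cY}\le K^J\kappa^{-|\bnu'|}\prod_{j\in\supp(\bnu'')}\Big(\frac{Kd\beta_j}{\nu_j}\Big)^{\nu_j}
\le K^J\kappa^{-|\bnu'|}\frac{d!}{\bnu''!}\big(\bm a^{\bnu''}\big)^{1/p}\le K^J\pi_\bnu^{1/p}.
\end{equation}
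The last step uses $d!/\bnu''!\ge1$ and $1/p>1$.

\emph{Step 3: Choice of $S$.} By the multinomial theorem,
\begin{equation}\label{multinomial}
\sum_{|\bnu''|=d}\frac{d!}{\bnu''!}\bm a^{\bnu''}=s^d,\qquad d\ge0.
\end{equation}
Since $w_{\bnu''}^2\le64^{|\bnu''|}$, it follows that
\[
\sum_{\bnu\in\cF}w_\bnu^2\pi_\bnu\le\Big(\sum_{i\ge0}(1+i)^6\e^{-i/J}\Big)^J\sum_{d\ge0}(64s)^d<\infty.
\]
Fix an integer $A$ that bounds this sum, $J$ and $\nm{\bm a}_1$. Like $K$ and $J$, it depends only on $\bm b$ and $p$. Define
\[
S=\{\bnu\in\cF:\pi_\bnu>A/k\},\qquad\text{so that}\qquad |S|_{\bm w}\le\frac kA\sum_{\bnu\in\cF} w_\bnu^2\pi_\bnu\le k.
\]
We claim that $S\in\cS_k$. If $k<A$, then $S$ is empty, because $\pi_\bnu\le1$ by \eqref{multinomial}. Otherwise $J\le A\le k$, and only the support condition in \eqref{library} needs checking. Suppose that $\nu_j>0$ for some $j>k$, and let $d=|\bnu''|\ge1$. Applying \eqref{multinomial} to $\bnu''$ with its $j$th entry lowered by one, and using that $\bm a$ is nonincreasing, we get
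\[
\pi_\bnu\le d\,a_j\,s^{d-1}\le a_j\le\nm{\bm a}_1/j<A/k.
\]
Thus $\bnu\notin S$, and the claim follows.

\emph{Step 4: The tail.} Let $C_0=K^JA^{1/p}$. For $q=1,2$, \eqref{majorant} gives
\[
\sum_{\bnu\notin S}w_\bnu^2\nm{c_\bnu}_{\cY}^q\le K^{qJ}(A/k)^{q/p-1}\sum_{\bnu\notin S}w_\bnu^2\pi_\bnu\le C_0^q\,k^{1-q/p}.
\]
By the case $q=1$ and \eqref{legendre}, the series $\sum_\bnu c_\bnu\Psi_\bnu$ converges absolutely and uniformly on $D$. Its sum has the same Legendre coefficients as $f$, and hence equals $f$ almost everywhere. This proves the first bound. The second follows from the case $q=2$ and Parseval's identity.
\end{proof}

\subsection{Construction of the network family $\cN$}\label{ss:net}

\begin{lemma}[Emulation with one hidden layer]\label{l:tanh}
For every $\bnu\in\cF$ and $\eta>0$, there is a linear combination $N_\bnu$ of $\prod_j(1+\nu_j)$ tanh neurons, involving only the variables in $\supp(\bnu)$, such that $|N_\bnu-\Psi_\bnu|\le\eta$ on $D$.
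\end{lemma}

\begin{proof}
Each derivative of $\tanh$ is a nonzero analytic function, and so has at most countably many real zeros. Choose $t\in\bbR$ with $\tanh^{(i)}(t)\neq0$ for all $i\ge0$. For $\bm\alpha\le\bnu$, consider the forward difference quotient of order $\bm\alpha$ of the map $\bm\omega\mapsto\tanh(t+\bm\omega\cdot\bm x)$ at $\bm\omega=\bm0$. It is an average of the corresponding partial derivative over $\bm0\le\bm\omega\le h\bm\alpha$. Hence, uniformly on $D$,
\[
h^{-|\bm\alpha|}\sum_{\bm\lambda\le\bm\alpha}(-1)^{|\bm\alpha-\bm\lambda|}\binom{\bm\alpha}{\bm\lambda}\tanh(t+h\bm\lambda\cdot\bm x)
\ \longrightarrow\ \tanh^{(|\bm\alpha|)}(t)\,\bm x^{\bm\alpha}\qquad\text{as }h\downarrow0.
\]
Now $\Psi_\bnu$ is a linear combination of the monomials $\bm x^{\bm\alpha}$ with $\bm\alpha\le\bnu$. So for small $h$, the neurons $\tanh(t+h\bm\lambda\cdot\bm x)$ with $\bm\lambda\le\bnu$ suffice.
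\end{proof}

Recall that $1\le n=m/L\le m$. For the rest of the proof we take
\[
k=\frac{n}{2^{12}\gamma},\qquad \eta=2^{-n},\qquad
\cN=\Big\{\sum_{\bnu\in S}\bm z_\bnu N_\bnu:\ S\in\cS_k,\ \bm z_\bnu\in\bbR^{d_{\cY}}\Big\}.
\]
Each member of $\cN$ uses only variables $x_j$ with $j\le k\le d_{\cX}$. It has one hidden layer with at most $|S|_{\bm w}\le k\le n$ neurons, which we pad with zero neurons to the common width $\lfloor n\rfloor$. Thus $\cN$ has the architecture claimed in the theorem.

Put $\Phi_\bnu=N_\bnu\circ\cE_{\cX}$ for each $\bnu$ that occurs in the library. By (A.I), (A.III) and \eqref{legendre}, outside a single $\mu$-null set,
\[
|\Phi_\bnu|\le2w_\bnu,\qquad|\Phi_\bnu-\Psi_\bnu\circ\iota|\le w_\bnu(\Delta+2^{-n}).
\]
Let $\Lambda=S\cup S'$ with $S,S'\in\cS_k$, so that $|\Lambda|_{\bm w}\le2k$. The Cauchy--Schwarz inequality then gives, for all $\bm\xi\in\bbR^\Lambda$,
\begin{equation}\label{perturb}
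\Big|\sum_{\bnu\in\Lambda}\xi_\bnu\Phi_\bnu\Big|\le\sqrt{8k}\,\nm{\bm\xi}_2,\qquad
\Big|\sum_{\bnu\in\Lambda}\xi_\bnu(\Phi_\bnu-\Psi_\bnu\circ\iota)\Big|\le\sqrt{2k}\,(\Delta+2^{-n})\nm{\bm\xi}_2.
\end{equation}

\subsection{Ensuring stability with high probability}\label{ss:stable}

We use the Golden--Thompson inequality: $\tr\e^{U+V}\le\tr(\e^U\e^V)$ for real symmetric matrices $U$ and $V$ \cite[\S IX.3]{Bh}.

\begin{lemma}[Stability]\label{l:stable}
Assume (A.I), (A.III) and \eqref{enc}. With probability at least $1-\epsilon/3$, every $H=\sum_{\bnu\in S\cup S'}h_\bnu\Phi_\bnu$ with $S,S'\in\cS_k$ and $h_\bnu\in\cY$ satisfies
\begin{equation}\label{stable}
\tnm{H}_{L^2_\mu}\le6\gamma\nm{H}_{\disc},\qquad\nm{H}_{L^\infty_\mu}\le\sqrt n\,\nm{H}_{\disc}.
\end{equation}
If $\cY$ is a Hilbert space, the first inequality also holds for $\nm{H}_{L^2_\mu}$.
\end{lemma}

\begin{proof}
\emph{Step 1: The continuous norm.} Fix a nonempty $\Lambda=S\cup S'$, and let $g=\sum_{\bnu\in\Lambda}\xi_\bnu\Phi_\bnu$ with $\bm\xi\in\bbR^\Lambda$. By (A.I) and orthonormality, the $L^2_\mu$-norm of $\sum_{\bnu\in\Lambda}\xi_\bnu\Psi_\bnu\circ\iota$ lies between $\nm{\bm\xi}_2/\sqrt\gamma$ and $\sqrt\gamma\nm{\bm\xi}_2$. By \eqref{perturb}, \eqref{enc} and $2^{-n}\le n^{-1/2}$, its $L^2_\mu$-distance from $g$ is at most $\sqrt{8k/n}\,\nm{\bm\xi}_2\le\nm{\bm\xi}_2/(2\sqrt\gamma)$. Therefore
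\begin{equation}\label{riesz}
\frac{\nm{\bm\xi}_2^2}{4\gamma}\le\nm{g}_{L^2_\mu}^2\le4\gamma\nm{\bm\xi}_2^2.
\end{equation}

\emph{Step 2: The discrete norm.} Consider the i.i.d.\ matrices $M_i=\frac1{8k}\big(\Phi_\bnu(X_i)\Phi_{\bm\lambda}(X_i)\big)_{\bnu,\bm\lambda\in\Lambda}$. By \eqref{perturb} and \eqref{riesz},
\[
0\preceq M_i\preceq I,\qquad\bbE M_i\succeq\sigma I,\qquad\text{where }\sigma=\frac1{32\gamma k}=\frac{128L}m.
\]
Since $\e^{-x}\le1-5x/8$ on $[0,1]$, we have $\bbE\,\e^{-M_i}\preceq\e^{-5\sigma/8}I$. Splitting off one summand at a time by Golden--Thompson and independence, we get $\bbE\tr\exp(-\sum_iM_i)\le|\Lambda|\e^{-5m\sigma/8}$. Markov's inequality then yields
\[
\mathbb P\Big(\lambda_{\min}\Big(\sum_iM_i\Big)\le\frac{m\sigma}2\Big)\le|\Lambda|\e^{-m\sigma/8}=|\Lambda|\e^{-16L}.
\]
Here $|\Lambda|\le2k\le m$, and $|\cS_k|\le m^5$ by \eqref{count}. The sum of these probabilities over all pairs $S,S'$ is thus at most $m^{11}(\epsilon/m)^{16}\le\epsilon/3$. Outside this event, for every $\Lambda$ and every $\bm\xi$,
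\[
\nm{g}_{\disc}^2\ge4k\sigma\nm{\bm\xi}_2^2=\frac{\nm{\bm\xi}_2^2}{8\gamma}.
\]
Together with \eqref{riesz} and \eqref{perturb}, this gives $\nm{g}_{L^2_\mu}\le6\gamma\nm{g}_{\disc}$, and $|g|\le\sqrt n\,\nm{g}_{\disc}$ outside the null set of \S\ref{ss:net}.

\emph{Step 3: Vector-valued functions.} Apply these two bounds to $g=y^*\circ H$ with $y^*\in B(\cY^*)$. Since $\nm{y^*\circ H}_{\disc}\le\nm{H}_{\disc}$, taking the supremum over $y^*$ proves \eqref{stable}. If $\cY$ is a Hilbert space, apply the first scalar bound to each coordinate of $H$ in an orthonormal basis of $\mathrm{span}\{h_\bnu\}$, and add the squares.
\end{proof}

\subsection{Final arguments}\label{ss:final}

\begin{proof}[Proof of Theorem \ref{t:main}]
\emph{Step 1: A comparison network.} Let $S\in\cS_k$ be the set from Lemma \ref{l:library}, and let $\cQ=\cD_{\cY}\circ\cE_{\cY}$. The network $N^*=\sum_{\bnu\in S}\cE_{\cY}(c_\bnu)N_\bnu$ belongs to $\cN$. By (A.II) and (A.IV), the operator $G=\cD_{\cY}\circ N^*\circ\cE_{\cX}$ satisfies
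\[
F-G=(F-\cQ F)+\cQ(f-f_S)\circ\iota+\cQ\sum_{\bnu\in S}c_\bnu(\Psi_\bnu\circ\iota-\Phi_\bnu).
\]
For $y^*\in B(\cY^*)$, Bessel's inequality gives $\sum_\bnu|y^*(c_\bnu)|^2\le\nm{y^*\circ f}_{L^2_\varrho}^2\le1$. By \eqref{perturb}, the last sum in the display therefore has $\cY$-norm at most $\sqrt n(\Delta+2^{-n})$. Hence $\nm{F-G}_{\cY}\le R_1+R_2$ almost everywhere, with
\[
R_1=a_{\cY}\big(\nm{(f-f_S)\circ\iota}_{\cY}+\sqrt n\,2^{-n}\big),\qquad
R_2=\nm{F-\cQ F}_{\cY}+a_{\cY}\sqrt n\,\Delta.
\]
Write $[R]=\nm{R}_{L^2_\mu}+\nm{R}_{L^\infty_\mu}/\sqrt n$. We estimate $R_1$ by (A.I) and Lemma \ref{l:library}, bounding the $L^2$-norm by the $L^\infty$-norm when $\cY$ is not a Hilbert space. Since $k$ is a fixed multiple of $n$ and $\sup_{n\ge1}n^{1/p}2^{-n}<\infty$, a suitable choice of $C(\bm b,p)$ gives
\begin{equation}\label{R1}
[R_1]\le E_{\mathsf{app},2}=E_{\mathsf{app},\infty}/\sqrt n.
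\end{equation}
For $R_2$, the definitions of the error terms give
\begin{equation}\label{R2}
\nm{R_2}_{L^2_\mu}/\sqrt\epsilon\le E_{\cX,2}+E_{\cY,2},\qquad\sqrt n\,[R_2]\le E_{\cX,\infty}+E_{\cY,\infty}.
\end{equation}

\emph{Step 2: Sampling the residuals.} We claim that any fixed measurable $R\ge0$ satisfies
\begin{equation}\label{sample}
\nm{R}_{\disc}\le\sqrt3\,\min\big\{\nm{R}_{L^2_\mu}/\sqrt\epsilon,\ [R]\big\}
\end{equation}
with probability at least $1-\epsilon/3$. The minimum is not random, so it suffices to treat each of its entries separately. For the first, apply Markov's inequality to $\nm{R}_{\disc}^2$. For the second, we may assume that $\nm{R}_{L^\infty_\mu}=1$. Since $\e^x\le1+2x$ on $[0,1]$, we have $\bbE\exp(m\nm{R}_{\disc}^2)\le\exp(2m\nm{R}_{L^2_\mu}^2)$. Markov's inequality now shows that $\nm{R}_{\disc}^2\le2\nm{R}_{L^2_\mu}^2+1/n$, except with probability $\e^{-L}\le\epsilon/3$. This proves the claim.

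From now on we work on the event that \eqref{sample} holds for $R_1$ and $R_2$, that the conclusion of Lemma \ref{l:stable} holds, and that no $X_i$ falls in one of the null sets above. It has probability at least $1-\epsilon$, and it does not involve the $E_i$, $\tau$ or $\widehat N$.

\emph{Step 3: Error analysis.} Let $\widehat N$ be a $\tau$-minimizer. The square root of its loss exceeds that of $N^*$ by at most $\tau$, and the latter is at most $\nm{F-G}_{\disc}+\nm{\bm E}_{2;\cY}/\sqrt m$. By the triangle inequality, $H=\widehat F-G$ satisfies
\[
\nm{H}_{\disc}\le2\nm{R_1}_{\disc}+2\nm{R_2}_{\disc}+\tau+2\nm{\bm E}_{2;\cY}/\sqrt m.
\]
As $\cD_{\cY}$ is linear, $H$ has the form required in Lemma \ref{l:stable}. Writing $F-\widehat F=(F-G)-H$ and using \eqref{stable} and \eqref{sample}, we obtain
\begin{align*}
\tnm{F-\widehat F}_{L^2_\mu}&\le\nm{R_1+R_2}_{L^2_\mu}+6\gamma\nm{H}_{\disc}
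\lesssim[R_1]+\nm{R_2}_{L^2_\mu}/\sqrt\epsilon+\tau+\nm{\bm E}_{2;\cY}/\sqrt m,\\
\nm{F-\widehat F}_{L^\infty_\mu}&\le\nm{R_1+R_2}_{L^\infty_\mu}+\sqrt n\,\nm{H}_{\disc}
\lesssim\sqrt n\,\big([R_1]+[R_2]+\tau+\nm{\bm E}_{2;\cY}/\sqrt m\big).
\end{align*}
When $\cY$ is a Hilbert space, the first line holds for the Bochner norm, by the last assertion of Lemma \ref{l:stable}. Substituting \eqref{R1} and \eqref{R2}, and recalling that $n/m=1/L$, gives \eqref{bound2} and \eqref{boundinf}.
\end{proof}

\end{document}
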